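# The Exact Price of a Fixed Budget in Thresholding Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Thresholding Monte Carlo Tree Search, a player samples the leaves of a MAX/MIN tree to decide whether the root value reaches a threshold. With fixed confidence, the optimal sampling proportions can be learned at no asymptotic cost. We determine the cost when the budget is fixed instead. For every tree and every one-parameter exponential family, the best worst-case ratio between the error exponent of the optimal proportions and that of an algorithm is exactly $k^++k^--1$. Here $k^+$ and $k^-$ are the sizes of the largest proof set and the largest disproof set. On a complete tree, this is the number of leaves that alpha-beta search visits under perfect move ordering. The ratio is attained by a stochastic form of proof-number search, whose sampling rule has no tuning parameter and attains the whole trade-off between the two kinds of error. The same constant is optimal for estimating the root value.

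## 1 Introduction

Monte Carlo Tree Search (MCTS) is a standard tool in games and planning (Coulom, 2006; Kocsis and Szepesvári, 2006). Much of its theory fixes a MAX/MIN tree, attaches an unknown reward distribution to each leaf, and asks how to spread the samples over the leaves (Kaufmann and Koolen, 2017; Huang et al., 2017). Nameki et al. (2026) introduced the thresholding version, in which the root value is compared with a given number $\theta$. They derived a recursion for the optimal sampling proportions. They also showed that, with fixed confidence, a tracking algorithm does asymptotically as well as if it had been told these proportions.

A game-playing program, however, is usually stopped by a clock. We ask what it costs not to know the optimal proportions when the number of samples is fixed. Following Degenne (2023), we measure the cost by the worst-case ratio between the error exponent of the best proportions and that of the algorithm. Degenne showed that uniform sampling has ratio at most the number $n$ of leaves, and that this can be optimal for trees of depth one. We know of no exact result for deeper trees. Li et al. (2026) study fixed-budget identification of an $\varepsilon$-good action in max–min trees, with a gap between their upper and lower bounds. The general reduction from fixed budget to fixed confidence of Balagopalan et al. (2026) loses logarithmic factors.

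We determine the optimal ratio of every tree (Section 3). For the complete $K$-ary tree of depth $D$ with alternating labels, it is
$$K^{\lceil D/2\rceil}+K^{\lfloor D/2\rfloor}-1,$$
while non-adaptive sampling cannot do better than $K^D$. This is the number of leaves in the critical tree of Knuth and Moore (1975). It describes the best case of noiseless search, and here it turns out to describe the worst case of noisy search.

Our algorithm starts from the observation that the recursion of Nameki et al., after taking reciprocals, is the recursion of proof-number search (Allis et al., 1994). Proof numbers have been combined with MCTS as a heuristic (Doe et al., 2022). We keep the classical backup and selection rules and change only the numbers at the leaves. A leaf records **the last sample size at which its empirical mean lay on each side of the threshold** (Section 4). This choice gives the optimal ratio and an explicit error bound at every budget (Section 5).

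The sizes $k^+$ and $k^-$ are familiar from two related models. For noiseless leaves with prices, the worst-case competitive ratio is $\max\{k^+,k^-\}$ (Charikar et al., 2002; Cicalese and Laber, 2011). For Boolean queries with a bounded number of lies, each lie costs $\Theta(k^++k^-)$ queries (Kenyon and Yao, 1990). In our problem, the usual change-of-measure bound cannot exceed $\max\{k^+,k^-\}$. To reach the exact value, we use an adversary that changes the instance during the run, at ever larger scales.

Finally, we show that the same constant governs estimation of the root value when no threshold is given (Section 6).

## 2 Problem Setting

Let $\mathcal T$ be a finite tree with root $s_0$, whose internal nodes are labeled MAX or MIN in any way. We write $\mathcal C(s)$ for the children of $s$ and $\mathcal D(s)$ for the leaves of the subtree rooted at $s$. Let $\mathcal L=\mathcal D(s_0)$ and $n=|\mathcal L|$.

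Rewards come from a one-parameter exponential family whose means form an open interval $X$. The member with mean $x$ has density $r\mapsto\exp(\eta_xr-b(\eta_x))$, where $b$ is convex and $\eta_x$ increases with $x$. The Kullback–Leibler divergence between two members is
$$d(x,y)=(\eta_x-\eta_y)x-b(\eta_x)+b(\eta_y).$$
Leaf $\ell$ gives independent rewards with unknown mean $\mu_\ell\in X$. The value $V_s(\boldsymbol\mu)$ is $\mu_s$ at a leaf. At an internal node it is the maximum or minimum of the child values, according to the label. We abbreviate $V_{s_0}$ to $V$.

Fix $\theta\in X$. An instance $\boldsymbol\mu$ is *winning* if $V(\boldsymbol\mu)>\theta$ and *losing* if $V(\boldsymbol\mu)<\theta$. We exclude the case $V(\boldsymbol\mu)=\theta$. The set of instances with the opposite answer is $\mathrm{Alt}(\boldsymbol\mu)$.

In each round $t=1,\dots,T$, the player selects a leaf $I(t)$ and observes a reward. After round $T$, it answers 'win' or 'lose'. An algorithm may randomize and may depend on $T$. Let $N_\ell(t)$ be the number of draws of $\ell$ in the first $t$ rounds, and let $e_T(\boldsymbol\mu)$ be the probability of a wrong answer. The *error exponent* is
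$$E(\boldsymbol\mu)=\liminf_{T\to\infty}\frac1T\log\frac1{e_T(\boldsymbol\mu)}.$$

Our benchmark is the best exponent obtained by sampling in fixed proportions $\boldsymbol w$, chosen with knowledge of $\boldsymbol\mu$, and returning the empirical answer. By Glynn and Juneja (2004) and Degenne (2023), it equals
$$\Gamma(\boldsymbol\mu)=\sup_{\boldsymbol w}\ \inf_{\boldsymbol\lambda\in\mathrm{Alt}(\boldsymbol\mu)}\ \sum_{\ell\in\mathcal L}w_\ell\,d(\lambda_\ell,\mu_\ell),\tag{1}$$
where $\boldsymbol w$ ranges over probability vectors. For Gaussian rewards, this is exactly the quantity $d_{s_0}(\boldsymbol\mu)$ of Nameki et al.

**Definition 2.1 (Ratio and achievability).** The *ratio* of an algorithm is $\sup_{\boldsymbol\mu}\Gamma(\boldsymbol\mu)/E(\boldsymbol\mu)$. A pair $(\alpha,\beta)$ of positive numbers is *achievable* if one algorithm has $E\ge\alpha\Gamma$ on all winning instances and $E\ge\beta\Gamma$ on all losing instances.

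**Problem 2.2.** Given $\mathcal T$, find the smallest ratio and all achievable pairs, and design an algorithm that attains them.

## 3 Optimal Ratio

A *proof set* consists of the leaves that can be reached under one strategy of the MAX player. Formally:

- The only proof set of a leaf $\ell$ is $\{\ell\}$.
- A proof set of a MAX node is a proof set of one of its children.
- A proof set of a MIN node is a union of one proof set of each child.

*Disproof sets* are defined by exchanging MAX and MIN. Let $\mathcal P_s$ and $\mathcal Q_s$ be the two families at node $s$. By induction on the height, each family covers $\mathcal D(s)$, and
$$|P\cap Q|=1\quad(P\in\mathcal P_s,\ Q\in\mathcal Q_s),\qquad V_s(\boldsymbol\mu)=\max_{P\in\mathcal P_s}\min_{\ell\in P}\mu_\ell=\min_{Q\in\mathcal Q_s}\max_{\ell\in Q}\mu_\ell.\tag{2}$$
Throughout, we omit the subscript $s$ at the root.

A *certificate* of a winning instance is a proof set whose means all exceed $\theta$. A certificate of a losing instance is a disproof set whose means are all below $\theta$. For a certificate $C$, put
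$$H_C=\sum_{\ell\in C}\frac1{d(\theta,\mu_\ell)},\qquad g_C=\min_{\ell\in C}d(\theta,\mu_\ell).$$

For a winning instance, the infimum in (1) is $\min_{Q\in\mathcal Q}\sum_{\ell\in Q}w_\ell c_\ell$, where $c_\ell=d(\theta,\mu_\ell)\mathbf 1\{\mu_\ell>\theta\}$. Nameki et al. (2026, Theorem 3.2) maximize an objective of this form. The reciprocal of the maximum is obtained from the numbers $1/c_\ell$ by taking minima at MAX nodes and sums at MIN nodes. The losing case is symmetric. Together with (2), this gives
$$\Gamma(\boldsymbol\mu)=\max_C\frac1{H_C}\ \le\ \max_C g_C=d(\theta,V(\boldsymbol\mu)).\tag{3}$$

Let $k_s^+$ and $k_s^-$ be the largest sizes of a set in $\mathcal P_s$ and in $\mathcal Q_s$.

**Recursive Formula 1 (Sizes of the largest proof and disproof sets).**
$$(k_s^+,k_s^-)=\begin{cases}(1,1)&(s\text{ is a leaf})\\ \big(\max_{c\in\mathcal C(s)}k_c^+,\ \sum_{c\in\mathcal C(s)}k_c^-\big)&(s\text{ is MAX})\\ \big(\sum_{c\in\mathcal C(s)}k_c^+,\ \max_{c\in\mathcal C(s)}k_c^-\big)&(s\text{ is MIN}).\end{cases}$$

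For $x,y\ge0$, define
$$\Phi_s(x,y)=k_s^-x+k_s^+y-\min\{x,y\}=(k_s^--1)x+(k_s^+-1)y+\max\{x,y\}.$$
This function is positively homogeneous and nondecreasing in each argument. Put
$$\kappa=\Phi(1,1)=k^++k^--1.$$

**Theorem 3.1.** *For every tree, every exponential family and every $\theta\in X$, a pair $(\alpha,\beta)$ is achievable if and only if*
$$k^-\alpha+k^+\beta-\min\{\alpha,\beta\}\le1.$$
*In particular, the smallest ratio is $\kappa$. Both statements remain true if $\Gamma(\boldsymbol\mu)$ is replaced by $d(\theta,V(\boldsymbol\mu))$ in Definition 2.1.*

Appendix A proves necessity for the smaller benchmark $\Gamma$. Theorem 5.2 gives sufficiency for the larger benchmark $d(\theta,V)$. By (3), these two facts prove the theorem.

The ratio is a worst case over all instances, and the lower bound uses gaps of very different sizes. We do not determine the best exponent when the gaps are known in advance.

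Adaptivity is needed whenever $\kappa<n$, as the next result shows. Its proof is in Appendix A.4.

**Proposition 3.2.** *If the counts $N_\ell(T)$ are fixed in advance for each $T$, the ratio is at least $n$.*

For example, the ternary tree of depth five in the experiments of Nameki et al. has $n=243$ and $\kappa=35$.

**Remark 3.3.** The standard lower bound on the ratio (Komiyama et al., 2022; Degenne, 2023) is the reciprocal of
$$\inf_{\boldsymbol\lambda}\ \max_{\boldsymbol w}\ \inf_{\boldsymbol\mu\in\mathrm{Alt}(\boldsymbol\lambda)}\ \frac{\sum_\ell w_\ell\,d(\lambda_\ell,\mu_\ell)}{\Gamma(\boldsymbol\mu)}.$$
Take $\boldsymbol w$ uniform on a certificate of $\boldsymbol\lambda$. By (2) and (3), some leaf of this certificate has $d(\lambda_\ell,\mu_\ell)\ge d(\theta,V(\boldsymbol\mu))\ge\Gamma(\boldsymbol\mu)$. The standard bound is therefore at most $\max\{k^+,k^-\}$. It is not tight on any tree with $k^+,k^-\ge2$, including the three-leaf tree $\max\{\min\{\mu_1,\mu_2\},\mu_3\}$.

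## 4 Proof-Number Search Algorithm

This section describes Stochastic Proof-Number Search (SPNS).

### 4.1 Proof and Disproof Numbers

Let $\bar r_{\ell,j}$ be the mean of the first $j$ rewards of leaf $\ell$. With $\max\emptyset=0$, define
$$p_\ell(t)=\max\{1\le j\le N_\ell(t):\bar r_{\ell,j}<\theta\},\qquad q_\ell(t)=\max\{1\le j\le N_\ell(t):\bar r_{\ell,j}\ge\theta\}.$$
A large *proof number* $p_\ell$ is evidence that $\mu_\ell$ is not far above $\theta$. A large *disproof number* $q_\ell$ is evidence that it is not far below. These numbers are passed up the tree as in Allis et al. (1994).

**Recursive Formula 2 (Proof and disproof numbers).**
$$(p_s,q_s)=\begin{cases}\big(\min_{c\in\mathcal C(s)}p_c,\ \sum_{c\in\mathcal C(s)}q_c\big)&(s\text{ is MAX})\\ \big(\sum_{c\in\mathcal C(s)}p_c,\ \min_{c\in\mathcal C(s)}q_c\big)&(s\text{ is MIN}).\end{cases}$$

Both numbers are nondecreasing in $t$. By induction on the height,
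$$p_s(t)=\min_{P\in\mathcal P_s}\sum_{\ell\in P}p_\ell(t),\qquad q_s(t)=\min_{Q\in\mathcal Q_s}\sum_{\ell\in Q}q_\ell(t).\tag{4}$$

### 4.2 Sampling and Recommendation Rules

**Algorithm 1 (SPNS).** The inputs are $\mathcal T$, $\theta$ and $\alpha,\beta>0$.

1. Set all proof and disproof numbers to zero.
2. In each round, descend from the root. At a MAX node, move to a child with the smallest $p_c$. At a MIN node, move to a child with the smallest $q_c$. Break ties arbitrarily.
3. Draw the leaf that is reached, and update its numbers and those of its ancestors. Return to step 2 while budget remains.
4. After round $T$, answer 'win' if $q_{s_0}(T)/\beta\ge p_{s_0}(T)/\alpha$, and 'lose' otherwise.

The sampling rule does not use $T$, $\alpha$, $\beta$ or the reward family. It has no forced exploration.

### 4.3 Comparison with Tracking

Tracking gives few samples to a leaf that looks far from the threshold. With a fixed budget, a short unlucky run at such a leaf can decide the answer.

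**Example 4.1.** Take a MAX root with two unit-variance Gaussian leaves and $\theta=0$. Run RD-Tracking-TMCTS of Nameki et al. for $T$ rounds and return the empirical answer.

Under $\boldsymbol\lambda=(-1,-\varepsilon)$, their Lemma 5.4 shows that the sampling proportions converge almost surely to the optimal ones. Here this means $N_1(T)/T\to\varepsilon^2/(1+\varepsilon^2)$. So, with probability tending to one, $N_1(T)\le\varepsilon^2T$ and the answer is 'lose'.

Now let $\boldsymbol\mu=(1,-\varepsilon)$. Since $d(-1,1)=2$, Lemma A.1 gives $E(\boldsymbol\mu)\le2\varepsilon^2$, whereas $\Gamma(\boldsymbol\mu)=1/2$. Tracking thus has infinite ratio on this tree, and SPNS has ratio $2$.

## 5 Analysis

Section 5.1 shows that the two numbers at the root cannot both stay small. Section 5.2 turns this into an error bound, and Section 5.3 gives the running time. We do not assume that the optimal proportions are unique.

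### 5.1 Upper Bound of the Number of Draws

Let $N_s(t)=\sum_{\ell\in\mathcal D(s)}N_\ell(t)$. The following bound is deterministic. We prove it in Appendix B.

**Lemma 5.1.** *For every sequence of rewards, every node $s$ and every $t\ge0$, SPNS satisfies*
$$N_s(t)\le\Phi_s\big(p_s(t),q_s(t)\big)+|\mathcal D(s)|-1.$$

### 5.2 Upper Bound of the Error Probability

**Theorem 5.2.** *Let $\Phi(\alpha,\beta)\le1$ and $T\ge n$. Put $\gamma=\alpha$ if $\boldsymbol\mu$ is winning and $\gamma=\beta$ if it is losing. For every certificate $C$ of $\boldsymbol\mu$, SPNS satisfies*
$$e_T(\boldsymbol\mu)\le\exp\Big(-g_C\big(\sqrt{\gamma(T-n)}-\sqrt{H_C}\,\big)_+^2\Big).$$
*Consequently, $E(\boldsymbol\mu)\ge\gamma\,d(\theta,V(\boldsymbol\mu))\ge\gamma\,\Gamma(\boldsymbol\mu)$.*

Appendix C contains the proof. With $\alpha=\beta=1/\kappa$, the error probability is at most $\delta$ as soon as
$$T\ \ge\ n+\kappa\left(\sqrt{H_C}+\sqrt{\frac{\log(1/\delta)}{g_C}}\right)^2.$$
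This bound has no logarithmic factor in the size of the tree or in the gaps. The means outside $C$ play no role, and they may even equal $\theta$.

### 5.3 Time Complexity

We use the heap construction of Nameki et al. A MAX node keeps its children in a heap ordered by $p_c$ and stores the sum of their $q_c$. A MIN node does the reverse. One round changes only the nodes on one path, with one heap update at each. If the depth is $D$ and every node has at most $K\ge2$ children, a round therefore takes $O(D\log K)$ time.

## 6 Root Value Estimation Problem

The theorem of Knuth and Moore concerns computing the root value itself. It is natural to ask whether the same constant can be attained under noise without knowing a threshold while sampling. It can: in the sense of large deviations, $T$ draws from the tree are worth $T/\kappa$ draws from a single arm with mean $V(\boldsymbol\mu)$.

**Theorem 6.1.** *There is an estimator $\hat V_T$, using at most $T$ draws, with the following property. For every $\boldsymbol\mu\in X^{\mathcal L}$ and all $x,y\in X$ with $x<V(\boldsymbol\mu)<y$,*
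$$\mathbb P(\hat V_T\le x)\le e^{-T\,d(x,V(\boldsymbol\mu))/\kappa+o(T)},\qquad \mathbb P(\hat V_T\ge y)\le e^{-T\,d(y,V(\boldsymbol\mu))/\kappa+o(T)}.$$
*No estimator has this property with a constant smaller than $\kappa$.*

The estimator lets two exponential-weights learners play proof sets against disproof sets, following Freund and Schapire (1999). Sampling the union of their two sets gives both learners full feedback, and this union has at most $\kappa$ leaves. Appendix D gives the details.

## A Proof of Theorem 3.1 (Lower Bound)

As in Carpentier and Locatelli (2016) and Degenne (2023), our hard instances differ from a base instance at one leaf each. Adversaries whose means vary over time appear in the multi-batch bound of Komiyama et al. (2022), which is expressed as the value of a sequential game. Here we give an explicit adversary that is optimal on every tree.

### A.1 Change of Measure

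Fix a finite set $\mathcal M$ of instances. Before round $t$, an *adversary* chooses $\boldsymbol\lambda(t)\in\mathcal M$ as a function of the earlier draws and rewards. The reward of round $t$ then has mean $\lambda_{I(t)}(t)$. Let $\mathbb P_{\rm adv}$ be the law of the run. For $\boldsymbol\mu\in\mathcal M$, put
$$\mathcal K(\boldsymbol\mu)=\sum_{t=1}^Td\big(\lambda_{I(t)}(t),\mu_{I(t)}\big).$$

**Lemma A.1.** *There is a constant $v>0$, depending only on $\mathcal M$ and the reward family, with the following property. If*
$$\mathbb P_{\rm adv}\big(\text{the answer is wrong for }\boldsymbol\mu\text{ and }\mathcal K(\boldsymbol\mu)\le A\big)\ge c>0,$$
*then $e_T(\boldsymbol\mu)\ge\frac c2\exp\big(-A-\sqrt{2vT/c}\,\big)$.*

*Proof.* Let $\Lambda=\log(d\mathbb P_{\rm adv}/d\mathbb P_{\boldsymbol\mu})$. It is the sum of the log-density ratios of the $T$ rewards. Under $\mathbb P_{\rm adv}$, the difference $\Lambda-\mathcal K(\boldsymbol\mu)$ is a sum of martingale differences. Only finitely many pairs of distributions occur, so their conditional variances are bounded by some $v$.

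By Chebyshev's inequality, this difference exceeds $\sqrt{2vT/c}$ with probability at most $c/2$. Let $F$ be the event that the answer is wrong for $\boldsymbol\mu$ and $\Lambda\le A+\sqrt{2vT/c}$. Then $\mathbb P_{\rm adv}(F)\ge c/2$. The claim follows from $e_T(\boldsymbol\mu)\ge\mathbb P_{\boldsymbol\mu}(F)=\mathbb E_{\rm adv}[e^{-\Lambda}\mathbf 1_F]$. ∎

### A.2 Reduction to a Chain

**Lemma A.2.** *Let $[\theta-\varepsilon,\theta+\varepsilon]\subset X$. There are $\kappa$ leaves, numbered $1,\dots,\kappa$, and signs $\sigma_2,\dots,\sigma_\kappa$, of which $k^--1$ are positive and $k^+-1$ are negative, with the following property. Each remaining leaf can be given mean $\theta-\varepsilon$ or $\theta+\varepsilon$ so that, for all $\mu_1,\dots,\mu_\kappa\in[\theta-\varepsilon,\theta+\varepsilon]$, the root value is $v_\kappa$, where*
$$v_1=\mu_1,\qquad v_i=\begin{cases}\max\{v_{i-1},\mu_i\}&(\sigma_i=+1)\\ \min\{v_{i-1},\mu_i\}&(\sigma_i=-1).\end{cases}$$

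*Proof.* Choose $P\in\mathcal P$ and $Q\in\mathcal Q$ of sizes $k^+$ and $k^-$. By (2), they share exactly one leaf, which we number $1$. Consider the path from this leaf to the root.

Let $s$ be a MAX node on the path, and let $c$ be a child of $s$ off the path. Then $P$ avoids $\mathcal D(c)$, and $Q_c=Q\cap\mathcal D(c)$ is a disproof set of $c$. Give mean $\theta+\varepsilon$ to all leaves of $\mathcal D(c)\setminus Q_c$.

By (2), $V_c\le\max_{\ell\in Q_c}\mu_\ell$. Conversely, each $\ell\in Q_c$ lies in a proof set of $c$, and this proof set meets $Q_c$ only in $\ell$. Hence $V_c\ge\mu_\ell$, and therefore $V_c=\max_{\ell\in Q_c}\mu_\ell$.

For a child $c$ off the path at a MIN node, give mean $\theta-\varepsilon$ to the leaves of $\mathcal D(c)\setminus P$. Symmetrically, $V_c=\min_{\ell\in P\cap\mathcal D(c)}\mu_\ell$.

Number the other leaves of $P\cup Q$ in the order in which their subtrees join the path, from the bottom up. Give sign $+1$ to $Q\setminus P$ and sign $-1$ to $P\setminus Q$. Evaluating the nodes along the path gives the stated recursion. ∎

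### A.3 The Adversary

Suppose that $\phi=\Phi(\alpha,\beta)>1$, and fix any algorithm. We show that it does not achieve $(\alpha,\beta)$.

Take the leaves and signs of Lemma A.2. Set $\sigma_1=+1$ if $\alpha\ge\beta$ and $\sigma_1=-1$ otherwise, and set $\sigma_0=-\sigma_1$. Let $\gamma_i=\alpha$ if $\sigma_i=+1$ and $\gamma_i=\beta$ otherwise. Then
$$\sum_{i=1}^\kappa\gamma_i=(k^--1)\alpha+(k^+-1)\beta+\max\{\alpha,\beta\}=\phi.\tag{5}$$

**The instances.** For a small $\varepsilon\in(0,1)$ and $1\le i\le\kappa$, put
$$\Delta_i=\varepsilon^{2(\kappa-i+1)},\qquad x_i=\theta-\sigma_i\varepsilon\Delta_i,\qquad y_i=\theta+\sigma_i\Delta_i.$$
Along the list $x_1,y_1,x_2,y_2,\dots,x_\kappa,y_\kappa,\theta\pm\varepsilon$, the distance to $\theta$ grows by the factor $1/\varepsilon$ at each step.

Let $\boldsymbol\mu^0$ give mean $x_i$ to each numbered leaf $i$, with the remaining leaves as in Lemma A.2. For $i\ge1$, let $\boldsymbol\mu^i$ be obtained from $\boldsymbol\mu^0$ by changing the mean of leaf $i$ to $y_i$.

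In the recursion of Lemma A.2, a leaf $i\ge2$ with mean $x_i$ leaves the current value unchanged. A leaf with mean $y_i$ replaces it by $y_i$. Thus $V(\boldsymbol\mu^0)=x_1$ and $V(\boldsymbol\mu^i)=y_i$ for $i\ge1$. In particular, for $0\le i\le\kappa$, the instance $\boldsymbol\mu^i$ is winning exactly when $\sigma_i=+1$.

The variance $\mathrm{Var}(z)$ of the member with mean $z$ is positive and continuous, and $d(x,y)=\int_x^y(z-x)/\mathrm{Var}(z)\,dz$. Hence
$$d(x,y)=(1+o(1))\frac{(x-y)^2}{2\,\mathrm{Var}(\theta)}\qquad(x,y\to\theta).\tag{6}$$

Fix $i\ge1$. By (2), $\boldsymbol\mu^i$ has a certificate whose means are all at distance at least $\Delta_i$ from $\theta$. Every leaf of this certificate other than $i$ is then at distance at least $\Delta_i/\varepsilon$. By (3) and (6), $\Gamma(\boldsymbol\mu^i)=(1+o(1))\,d(\theta,y_i)$ as $\varepsilon\to0$.

Put $\zeta_i=\max_{1\le h<i}d(y_h,x_h)$, with $\zeta_1=0$. By (6), $d(x_i,y_i)=(1+o(1))\,d(\theta,y_i)$ and $\zeta_i=o(d(\theta,y_i))$. Since $\phi>1$, we can fix $\varepsilon$ so small that
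$$\frac{\gamma_i}{\phi}\,d(x_i,y_i)+\zeta_i<\gamma_i\,\Gamma(\boldsymbol\mu^i)\qquad(1\le i\le\kappa).\tag{7}$$
The instances do not depend on $T$.

**The strategy.** Give leaf $i$ the quota $m_i=\lfloor\gamma_iT/\phi\rfloor+1$. By (5), the quotas sum to more than $T$. So
$$j(t)=\min\{1\le i\le\kappa:N_i(t)<m_i\}$$
is defined for all $0\le t\le T$. It is nondecreasing, and $j(0)=1$. Define $h(0)=0$ and
$$h(t)=\begin{cases}j(t-1)&(\sigma_{j(t)}\ne\sigma_{j(t-1)})\\ h(t-1)&(\text{otherwise}).\end{cases}$$
In round $t$, the adversary uses the instance $\boldsymbol\mu^{h(t-1)}$. By induction on $t$, the function $h$ is nondecreasing and
$$h(t)<j(t),\qquad\sigma_{h(t)}=-\sigma_{j(t)}.\tag{8}$$

**Two instances remain plausible.** Put $A_0=0$ and $A_i=m_i\,d(x_i,y_i)+T\zeta_i$ for $i\ge1$. We claim that, on every run,
$$\mathcal K(\boldsymbol\mu^i)\le A_i\qquad\text{for both }i=h(T)\text{ and }i=j(T).\tag{9}$$
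If $i=h(T)=0$, the adversary used $\boldsymbol\mu^0$ throughout, so $\mathcal K(\boldsymbol\mu^0)=0$.

Now let $i\ge1$. Rounds that use $\boldsymbol\mu^i$ contribute nothing to $\mathcal K(\boldsymbol\mu^i)$. Every other round uses some $\boldsymbol\mu^h$ with $h<i$. Such a round contributes $d(x_i,y_i)$ if it draws leaf $i$, and at most $\zeta_i$ otherwise.

It remains to check that at most $m_i$ of these rounds draw leaf $i$. If $i=j(T)$, this holds because $N_i(T)<m_i$. If $i=h(T)$, let $t$ be the first time with $h(t)=i$. Then $j(t-1)=i<j(t)$, so $N_i(t)=m_i$, and all later rounds use $\boldsymbol\mu^i$. This proves (9).

**Conclusion.** By (8), the two instances in (9) have opposite answers, so the algorithm is wrong for one of them. For each $T$, there is therefore a deterministic index $i\in\{0,\dots,\kappa\}$ such that
$$\mathbb P_{\rm adv}\big(\text{the answer is wrong for }\boldsymbol\mu^i\text{ and }\mathcal K(\boldsymbol\mu^i)\le A_i\big)\ge\frac1{\kappa+1}.$$
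One index $i$ serves for infinitely many $T$. For this index, Lemma A.1 gives $E(\boldsymbol\mu^i)\le\lim_{T\to\infty}A_i/T$.

The limit is zero if $i=0$, and it is the left side of (7) otherwise. In both cases $E(\boldsymbol\mu^i)<\gamma_i\Gamma(\boldsymbol\mu^i)$, so the algorithm does not achieve $(\alpha,\beta)$. ∎

### A.4 Proof of Proposition 3.2

Some leaf $\ell$ has $N_\ell(T)\le T/n$ for infinitely many $T$. Consider the subtrees hanging off the path from $\ell$ to the root. Give their leaves mean $\theta-\varepsilon$ if the subtree joins at a MAX node, and $\theta+\varepsilon$ if it joins at a MIN node.

Complete this assignment to $\boldsymbol\lambda$ by setting $\lambda_\ell=\theta-\varepsilon^3$, and to $\boldsymbol\mu$ by setting $\mu_\ell=\theta+\varepsilon^2$. In both instances, the root value is the mean of $\ell$.

If the ratio is finite, then under $\boldsymbol\lambda$ the answer is 'lose' with probability tending to one. Apply Lemma A.1 to the adversary that always uses $\boldsymbol\lambda$. It gives $E(\boldsymbol\mu)\le d(\lambda_\ell,\mu_\ell)/n$. By (3) and (6), the right side is $(1+o(1))\Gamma(\boldsymbol\mu)/n$ as $\varepsilon\to0$. ∎

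## B Proof of Lemma 5.1 (Number of Draws)

We use induction on the height of $s$, for all $t$ at once. At a leaf,
$$N_s(t)=\max\{p_s(t),q_s(t)\}=\Phi_s(p_s(t),q_s(t)).$$

Let $s$ be a MAX node. Fix $t$ and write $x=p_s(t)$. We claim that every child $c$ satisfies
$$N_c(t)\le\Phi_c(x,q_c(t))+|\mathcal D(c)|.\tag{10}$$
This is clear if no round has visited $c$. Otherwise, let $u+1\le t$ be the last round that did. The sampling rule gives $p_c(u)=p_s(u)\le x$, and we also have $q_c(u)\le q_c(t)$. Since $N_c(t)=N_c(u)+1$, inequality (10) follows from the induction hypothesis at time $u$ and the monotonicity of $\Phi_c$.

At least one child has $p_c(t)=x$. For that child, the induction hypothesis at time $t$ improves (10) by one. Summing over the children gives
$$N_s(t)\le\sum_c\Big(k_c^-x+k_c^+q_c(t)-\min\{x,q_c(t)\}\Big)+|\mathcal D(s)|-1.$$
Now $\sum_ck_c^-=k_s^-$, $k_c^+\le k_s^+$ and $\sum_cq_c(t)=q_s(t)$. Moreover,
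$$\sum_c\min\{x,q_c(t)\}\ge\min\{x,q_s(t)\}.$$
The sum is therefore at most $\Phi_s(x,q_s(t))$, as required.

For a MIN node, exchange $p$ with $q$ and $k^+$ with $k^-$. ∎

## C Proof of Theorem 5.2 (Error Probability)

We generate in advance an infinite sequence of rewards for each leaf, independently across leaves. For $\ell\in C$, let $W_\ell$ be the supremum of the indices $j\ge1$ with $(\bar r_{\ell,j}-\theta)(\mu_\ell-\theta)\le0$. Put $W_\ell=0$ if there is no such index. These variables are independent and do not depend on the algorithm. Write $d_\ell=d(\theta,\mu_\ell)$.

**Lemma C.1.** *For every $z\ge H_C$,*
$$\mathbb P\Big(\sum_{\ell\in C}W_\ell\ge z\Big)\le\exp\Big(-g_C\big(\sqrt z-\sqrt{H_C}\,\big)^2\Big).$$

*Proof.* Let $M_j$ be the likelihood ratio of mean $\theta$ against mean $\mu_\ell$ for the first $j$ rewards of leaf $\ell$. It is a nonnegative martingale with mean one, and
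$$\log M_j=j\,d_\ell+j(\eta_\theta-\eta_{\mu_\ell})(\bar r_{\ell,j}-\theta).$$
The last term is nonnegative whenever $(\bar r_{\ell,j}-\theta)(\mu_\ell-\theta)\le0$. So, for $x\ge0$, the event $W_\ell>x$ implies $M_j\ge e^{xd_\ell}$ for some $j$. Ville's maximal inequality gives $\mathbb P(W_\ell>x)\le e^{-xd_\ell}$.

Thus $W_\ell$ is stochastically dominated by an exponential variable of rate $d_\ell$. For $0\le u<g_C$, the inequality $-\log(1-a)\le a/(1-a)$ gives
$$\mathbb E\,e^{uW_\ell}\le\frac1{1-u/d_\ell}\le\exp\left(\frac{u/d_\ell}{1-u/g_C}\right).$$
By independence and Markov's inequality, the probability in the lemma is at most
$$\exp\left(-uz+\frac{uH_C}{1-u/g_C}\right).$$
The choice $u=g_C(1-\sqrt{H_C/z})$ gives the claim. ∎

*Proof of Theorem 5.2.* Write $p=p_{s_0}(T)$ and $q=q_{s_0}(T)$. Lemma 5.1, together with the monotonicity and homogeneity of $\Phi$, gives
$$T-n\le\Phi(p,q)\le\max\{p/\alpha,\ q/\beta\}\,\Phi(\alpha,\beta)\le\max\{p/\alpha,\ q/\beta\}.$$

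Suppose that $\boldsymbol\mu$ is winning and SPNS answers 'lose'. Then the maximum is $p/\alpha$. Since $C$ is a proof set, (4) gives
$$\alpha(T-n)\le p\le\sum_{\ell\in C}p_\ell(T)\le\sum_{\ell\in C}W_\ell.$$
If $\boldsymbol\mu$ is losing and SPNS answers 'win', the same argument gives $\beta(T-n)\le q\le\sum_{\ell\in C}W_\ell$.

Lemma C.1 with $z=\gamma(T-n)$ now proves the error bound, which is trivial when $z<H_C$. Letting $T\to\infty$ gives $E(\boldsymbol\mu)\ge\gamma g_C$. Maximizing over $C$ and using (3) completes the proof. ∎

## D Proof of Theorem 6.1 (Root Value Estimation)

**Optimality.** Suppose that an estimator satisfies the bounds with a constant $\kappa'<\kappa$. Answering 'win' exactly when $\hat V_T\ge\theta$ gives $E(\boldsymbol\mu)\ge d(\theta,V(\boldsymbol\mu))/\kappa'$ on every instance. This contradicts Theorem 3.1.

**The estimator.** We use the following guarantee for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With $N$ experts, $R$ rounds and any sequence of payoffs in $[-M,M]$, the average payoff of the mixture is at least that of the best expert minus $M\sqrt{2\log(N)/R}$. Every expert has positive weight in every round.

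For large $T$, put
$$R=\lfloor\sqrt T\rfloor,\qquad B=\frac{T/R-n}{\kappa},\qquad M=T^{1/8}.$$
We run $R$ batches. One learner has the proof sets as its experts, and the other has the disproof sets. In batch $i$, let $\pi_{i\ell}$ and $\chi_{i\ell}$ be the probabilities that $\ell$ belongs to a set drawn from the first and from the second learner's distribution. Both are positive. By (2),
$$\sum_{\ell\in P}\chi_{i\ell}=1\quad(P\in\mathcal P),\qquad\sum_{\ell\in Q}\pi_{i\ell}=1\quad(Q\in\mathcal Q),\qquad\sum_{\ell\in\mathcal L}\pi_{i\ell}\chi_{i\ell}=1.\tag{11}$$

Draw each leaf $m_{i\ell}=\lceil B\max\{\pi_{i\ell},\chi_{i\ell}\}\rceil$ times. We have
$$\sum_\ell\max\{\pi_{i\ell},\chi_{i\ell}\}\le\sum_\ell(\pi_{i\ell}+\chi_{i\ell}-\pi_{i\ell}\chi_{i\ell})\le k^++k^--1=\kappa.$$
So the total number of draws is at most $R(\kappa B+n)=T$.

Let $\bar Y_{i\ell}$ be the mean reward of leaf $\ell$ in batch $i$, and let $Y_{i\ell}$ be its projection onto $[-M,M]$. A proof set $P$ gains
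$$f_i(P)=\sum_{\ell\in P}\chi_{i\ell}Y_{i\ell},$$
and a disproof set $Q$ loses $\sum_{\ell\in Q}\pi_{i\ell}Y_{i\ell}$. By (11), these payoffs lie in $[-M,M]$. The first learner's mean gain and the second learner's mean loss both equal $\sum_\ell\pi_{i\ell}\chi_{i\ell}Y_{i\ell}$. We return the average of this common value,
$$\hat V_T=\frac1R\sum_{i=1}^R\sum_\ell\pi_{i\ell}\chi_{i\ell}Y_{i\ell}.$$

**The lower tail.** Write $V=V(\boldsymbol\mu)$. By (2), there is a proof set $P$ whose means are all at least $V$. There are at most $2^n$ proof sets, so the regret guarantee gives, on every run,
$$\hat V_T\ge\frac1R\sum_if_i(P)-M\sqrt{2n/R}.\tag{12}$$
The last term tends to zero. Fix $x'\in(x,V)$, and take $T$ so large that this term is below $x'-x$ and $M\ge\max_\ell|\mu_\ell|$.

Let $\psi_a(u)=b(\eta_a+u)-b(\eta_a)$ be the log-moment generating function of the member with mean $a$. Put $u=\eta_{x'}-\eta_V<0$. Then $ux'-\psi_V(u)=d(x',V)$. Convexity of $b$ gives $\psi_{\mu_\ell}(u)\le\psi_V(u)$ for all $\ell\in P$.

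Condition on the batches before $i$. Fix $\ell\in P$, and write $z=B\chi_{i\ell}$ and $m=m_{i\ell}\ge z$. Since $Y_{i\ell}\ge\min\{\bar Y_{i\ell},M\}$ and $u<0$,
$$e^{uzY_{i\ell}}\le e^{uz\bar Y_{i\ell}}+e^{uzM}.$$
Jensen's inequality gives $e^{uzM}\le e^{uz\mu_\ell}\le\mathbb E\,e^{uz\bar Y_{i\ell}}$. The function $\psi_{\mu_\ell}$ is convex and vanishes at zero, so
$$\mathbb E\,e^{uzY_{i\ell}}\le2\exp\big(m\,\psi_{\mu_\ell}(uz/m)\big)\le2\exp\big(z\,\psi_{\mu_\ell}(u)\big)\le2\exp\big(z\,\psi_V(u)\big).$$

The leaves are conditionally independent within the batch. By (11), the conditional expectation of $e^{uBf_i(P)}$ is therefore at most $2^ne^{B\psi_V(u)}$. Iterating over the batches, and using (12) and Markov's inequality, we obtain
$$\mathbb P(\hat V_T\le x)\le\mathbb P\Big(\sum_if_i(P)\le Rx'\Big)\le2^{nR}\,e^{-RB\,d(x',V)}.$$
Here $nR=o(T)$ and $RB=T/\kappa-o(T)$. Letting $T\to\infty$ and then $x'\downarrow x$ gives the first bound.

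**The upper tail.** Apply the same argument to the second learner. Use a disproof set whose means are all at most $V$, a point $y'\in(V,y)$, and $u=\eta_{y'}-\eta_V>0$. This gives the second bound. ∎
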